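# Banning Cycles in Liquid Democracy: Stability and Efficiency for Equally Tolerant Voters on a Line

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the default delegation model of Brill et al. [2026], voters on a line turn out at random, and it is rational for them to form delegation cycles. We ask whether a platform should let them. We compare the original game with one that refuses any delegation closing a cycle. For voters with a common tolerance, we prove that the ban guarantees a pure equilibrium, which the original game does not. Now fix the tolerance and let each of $n$ voters turn out with probability $p\in(0,1)$. Under the ban, all equilibria have asymptotically full welfare exactly when $np\to\infty$, a condition that a central planner also needs. With cycles, the exact condition is $np^2\to\infty$. Between these thresholds, some electorates have strict cyclic equilibria that lose almost every ballot, while every equilibrium under the ban loses almost none.

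## 1 Introduction

In liquid democracy, a participant who does not vote can pass her ballot to another participant, who may pass it on again. A platform has to decide whether such delegations may form a cycle.

Much of the literature regards cycles as a defect. Practitioners reply that a delegation is only a fallback, so a cycle keeps the ballots of its members in use whenever one of them votes [Behrens et al., 2022]. Brill et al. [2026] formalized this view in their *default delegation model*. They proved that, under mild assumptions, every non-trivial component of every Nash equilibrium contains a cycle.

This explains why voters create cycles when they can. It leaves open whether voters are better off for having the option. To decide that, one has to compare the equilibria of a platform that permits cycles with those of a platform that refuses them.

We make this comparison for equally tolerant voters. In the worst case, it favors the ban over a wide range of turnout levels. The reason is that a cycle gives each member the backing of all the others. A member gains little by moving to a neighboring cycle of the same size, so the electorate can remain split into groups too small to contain an active voter. In a chain, the last voter has no backing. She accepts any useful offer, and when she does, the whole chain follows her. As in the paradox of Braess [1968], removing an individually attractive option can improve the outcome.

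### 1.1 Related Work

**Cycles and Their Prevention.** Christoff and Grossi [2017] relate cycles to collective abstention. Kahng et al. [2021] and Caragiannis and Micha [2019] exclude them by design. Grossi et al. [2026] measure voting power when delegations are fallbacks and cycles are allowed.

Our starting point is Brill et al. [2026]. They show that equilibria can fail to exist for four equally tolerant voters, and they restore existence by restricting the direction of acceptable delegates or the length of chains. Their example of an unbounded Price of Anarchy gives zero tolerance to all voters but one. Their experiments find that an equilibrium loses more ballots once its cycles are cut, but voters there cannot respond to the cut. That response is our subject.

**Spatial Models.** Cohensius et al. [2017] study randomly chosen active voters, with everyone else represented by the nearest one. Escoffier et al. [2020] prove that delegation equilibria exist for single-peaked preferences. Their voters rank final representatives. Under random turnout, voters must rank entire paths.

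**Equilibria over Paths.** Bloembergen et al. [2019] and Noel et al. [2021] bound the inefficiency of other delegation games. The game with a ban is an instance of the *stable paths problem* of Griffin et al. [2002]. Their sufficient condition for a solution, the absence of a dispute wheel, forces uniqueness. It already fails for two voters who accept each other. We give a different condition, adapting the classical idea of single crossing (see Gans and Smart [1996]) to paths.

### 1.2 Our Contribution

Our positive results cover *non-nested* instances, in which the tolerances of any two voters differ by at most their distance. This includes every instance with a common tolerance.

**Existence of Equilibria.** With the ban, every non-nested instance has a pure equilibrium, whatever the voting probabilities (Section 3). This follows from an ordinal existence theorem for stable paths. For unrestricted tolerances, existence can fail.

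**Structure of Equilibria.** In non-nested instances without deterministic voters, equilibria under the ban consist of binary trees whose branches occupy disjoint intervals. Without the ban, voters with a fixed common tolerance and a common voting probability can be stably split into cycles of size $O(\sqrt n)$ (Section 4).

**Quality of Equilibria.** For non-nested instances with bounded tolerances and voting probabilities in $[p,1)$, every equilibrium under the ban is within $O(\log(2+np)/p)$ of the best welfare attainable with or without cycles (Section 5). For a fixed common tolerance $\tau$ and a common voting probability $p$, we obtain the following picture.

| | Cycles allowed | Cycles banned |
|---|---|---|
| All equilibria have welfare $(1-o(1))n\tau$ | iff $np^2\to\infty$ | iff $np\to\infty$ |
| Worst fraction of ballots lost, for $1/n\ll p\ll1/\sqrt n$ | $1-o(1)$ | $o(1)$ |

In the latter range, and for $\tau\le 1/2$, cycles can also hand an election to an arbitrarily small constant fraction of the voters. Complete proofs are in the Appendix.

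## 2 The Default Delegation Model with a Ban

We first recall the model of Brill et al. [2026].

**Instances.** The voters $V=[n]=\{1,\dots,n\}$ have positions $0\le x_1<\dots<x_n\le1$. Thus $i<j$ means that $i$ is to the left of $j$. Voter $i$ has a tolerance $\tau_i\ge0$ and casts a vote with probability $p_i$, independently of the others. She is *deterministic* if $p_i\in\{0,1\}$. An instance is

- *non-nested* if $|\tau_i-\tau_j|\le|x_i-x_j|$ for all $i,j$, that is, if no interval $[x_i-\tau_i,x_i+\tau_i]$ lies in the interior of another;
- *symmetric* if all tolerances equal some $\tau$;
- *uniform* if it is symmetric and all $p_i$ equal some $p\in(0,1)$.

**Delegations and Utility.** A profile $\boldsymbol d$ gives each voter $i$ a delegate $d(i)\in V$, where $d(i)=i$ means that she names nobody. Let $\pi_i$ be the longest simple path starting at $i$ along delegations. Her *ultimate delegate* is the first casting voter $j$ on $\pi_i$, and she receives $\tau_i-|x_i-x_j|$. If there is no such voter, her ballot is lost and she receives $0$. Her expected payoff is $u_i(\boldsymbol d)$, and $SW(\boldsymbol d)=\sum_iu_i(\boldsymbol d)\le\sum_i\tau_i$.

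A *Nash equilibrium* (NE) is a profile in which no voter gains by changing her delegate. It is *strict* if every change makes her worse off. A profile is *acyclic* if it has no directed cycle of length at least two.

**Definition 1.** An *acyclic equilibrium* is an acyclic profile in which no voter gains by a change of delegate that keeps the profile acyclic.

**Example 1.** Take $50$ tight clusters of $100$ voters, spaced $0.02$ apart, with $\tau=1$ and $p=0.002$. Making each cluster a cycle gives a strict NE, in which about $18\%$ of the ballots are cast in expectation. Letting every voter name her left neighbor gives an acyclic equilibrium, in which more than $90\%$ are cast.

**Routes and Costs.** A *route* is a possibly empty sequence of distinct voters. If $\sigma\pi$ is a route obtained by concatenation, then $\pi$ is a *suffix* of it, and it *extends* $\pi$. Here $\sigma$ may be empty. We write $\pi_i=i\varphi_i$ and call $\varphi_i$ the *fallback* of $i$.

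In a non-nested instance, interpolate the tolerances by a nonnegative $1$-Lipschitz function $\tau(z)$. Define the *cost* of a route at a point $z$ by
$$c_\emptyset(z)=\tau(z),\qquad c_{j\pi}(z)=p_j|z-x_j|+(1-p_j)\,c_\pi(z).\tag{1}$$
The *fallback cost* of $i$ is $f_i=c_{\varphi_i}(x_i)$. In every profile,
$$u_i=\tau_i-c_{\pi_i}(x_i)=\tau_i-(1-p_i)f_i.\tag{2}$$

**Observation 1.** *In a non-nested instance, every $c_\pi$ is $1$-Lipschitz. If all voters of $\sigma$ have positions at most $a$, and all voters of $\sigma'$ have positions at least $b$, then $c_{\sigma\pi}-c_{\sigma'\pi}$ is nondecreasing on $[a,b]$.*

**Forests.** A *forest* is an acyclic profile on a subset of $V$. Its routes are $\emptyset$ and the paths $\pi_i$ of its voters. Voter $v$ is *above* $u$ if $u\in\pi_v$. We write $T_u$ for the set of voters above $u$, which includes $u$. Two voters are *comparable* if one is above the other.

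A forest is *stable* if none of its voters strictly prefers, to her fallback, a route of the forest that avoids her. Here a voter prefers routes of lower cost at her position. By (2), a stable forest on $V$ is an acyclic equilibrium, and the converse holds if all $p_i<1$.

## 3 Existence of Equilibria

Symmetric instances need not have an NE [Brill et al., 2026, Theorem 2]. The ban removes this obstruction.

**Theorem 2.** *Every non-nested instance, and hence every symmetric instance, has an acyclic equilibrium.*

The proof uses only an ordinal consequence of Observation 1. Suppose that each voter $i$ has an arbitrary strict ranking $\succ_i$ of the routes that avoid her, and define stability by these rankings.

**Definition 2.** The rankings are *single-crossing* if the following holds for all voters $b<i$ and all routes $\sigma\gamma$, $\sigma'\gamma$ that avoid both. If $\sigma$ lies to the left of $b$, $\sigma'$ lies to the right of $i$, and $\sigma'\gamma\succ_b\sigma\gamma$, then $\sigma'\gamma\succ_i\sigma\gamma$.

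**Theorem 3.** *For single-crossing rankings, there is a stable forest on $V$.*

We insert the voters from left to right. A newcomer may attract earlier voters, whose departure changes the routes available to everyone else. To control this, we keep a stable arrangement for every prefix of the electorate. We return to the first prefix in which the newcomer attracts somebody, and rebuild from there. Single crossing ensures that every reinserted voter chooses a route through the newcomer, who then has no reason to move again.

Some restriction on tolerances is needed.

**Observation 4.** *There is an instance with five voters that has no acyclic equilibrium.*

## 4 Structure of Equilibria

A route in an acyclic equilibrium may move back and forth along the line. Different branches, however, never interleave.

**Theorem 5.** *Every acyclic equilibrium of a non-nested instance without deterministic voters has the following properties.*

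1. *If $v$ is above $u$, then every voter strictly between them is comparable with $u$.*
2. *If $u$ and $u'$ are incomparable, then $T_u$ and $T_{u'}$ lie in disjoint intervals.*
3. *Each voter is named by at most one voter on each side of her.*

The exchange argument for the third part is similar to the one that Brill et al. [2026, Theorem 8] use for delegations entering a cycle.

When cycles are allowed, even voters who all accept each other may fail to connect.

**Theorem 6.** *Fix $\tau>0$. For all sufficiently large $n$ and every $p\in(0,1)$, some uniform instance with positions in $[0,1/3]$ has a strict NE consisting of disjoint cycles of size $O(\sqrt n)$. In it, each ballot is cast with probability $O(p\sqrt n)$.*

A member of a cycle of size $k$ who moves to another such cycle gains only one additional backup. A gap of order $\tau/k$ therefore keeps the two cycles apart, and of order $k$ such cycles fit on the line.

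## 5 Quality of Equilibria

Under the ban, a group of nearby voters cannot be both collectively active and poorly represented.

**Theorem 7.** *Consider an acyclic equilibrium of a non-nested instance without deterministic voters. Let $R>0$, and let $I$ be a closed interval of length $R/4$. The voters in $I$ with $R\le f_i\le2R$ have total voting probability at most $18$.*

Summing over intervals and scales gives our main welfare bound.

**Theorem 8.** *Consider a non-nested instance without deterministic voters, and let $p=\min_ip_i$ and $\bar\tau=\max_i\tau_i$. Every acyclic equilibrium $\boldsymbol d$ satisfies*
$$SW(\boldsymbol d)\ \ge\ \sum_i\tau_i-\frac{300}{p}\Big(\bar\tau+\log_2(2+np\bar\tau)\Big).$$

The benchmark $\sum_i\tau_i$ is the welfare under full participation. So Theorem 8 compares the *worst* equilibrium under the ban with the *best* profile that uses cycles. For fixed $p$ and $\bar\tau$, the loss is at most logarithmic in $n$. The additive guarantee of Brill et al. [2026, Theorem 11] for the original game is $(1-p)\sum_i\tau_i$, which is linear in $n$ for a fixed common tolerance.

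**Turnout Thresholds.** We can now determine how much participation each platform needs.

**Theorem 9.** *Fix $\tau>0$, and consider uniform instances with $n\to\infty$ and $p=p(n)$.*

1. *All acyclic equilibria of all such instances have welfare $(1-o(1))n\tau$ if and only if $np\to\infty$. This condition is necessary even for optimal profiles.*
2. *All NE of all such instances have welfare $(1-o(1))n\tau$ if and only if $np^2\to\infty$.*
3. *If $np\to\infty$, then on some instances the optimal welfare exceeds that of a strict NE by a factor of $\Omega(1/(p\sqrt n))$.*

A lost ballot costs its owner $\tau$ relative to full participation. Hence welfare $(1-o(1))n\tau$ implies that only $o(n)$ ballots are lost in expectation. With the ban, any growing expected number of active voters gives this guarantee. With cycles, that number has to outgrow $\sqrt n$. For $p=(\log n)/n$, the Price of Anarchy tends to $1$ with the ban and can be $\Omega(\sqrt n/\log n)$ without it.

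**Election Outcomes.** The difference can decide an election. Let voters to the left of $1/2$ support alternative $A$, and let the others support $B$. Each casting voter uses all ballots she holds for her own side, and the alternative with more ballots wins.

**Theorem 10.** *Fix $\tau>0$ and $\varepsilon\in(0,1/2)$, and consider uniform instances with $np\to\infty$.*

1. *If at least $(1/2+\varepsilon)n$ voters lie in $[0,1/2-\varepsilon]$, then in every acyclic equilibrium $A$ wins with probability $1-o(1)$.*
2. *Suppose that $\tau\le1/2$ and $np^2\to0$. There are instances with only $\lceil\varepsilon n\rceil$ supporters of $B$, and with a strict NE in which $B$ wins with probability $1-o(1)$. On the same instances, $A$ wins with probability $1-o(1)$ both without delegation and in every acyclic equilibrium.*

In the spirit of Kahng et al. [2021], delegation with cycles can thus do harm relative to direct voting, even when everybody is equally likely to participate.

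**Limits of the Ban.** For symmetric instances with $\tau\le1$, Theorem 8 gives asymptotically full welfare whenever $np\tau\to\infty$. If tolerance shrinks so fast that this fails, a long chain can carry ballots too far from their owners.

**Observation 11.** *For evenly spaced voters with $p=\tau=1/\sqrt n$, some acyclic equilibrium has welfare at most $2$, while the optimum is $\Omega(\sqrt n)$.*

## 6 Conclusion

Voters have good individual reasons to form cycles, yet a platform can have good reasons to refuse them. For a fixed common tolerance, the ban guarantees an equilibrium. It also makes all equilibria of uniform instances asymptotically efficient at the lowest turnout at which any profile approaches full welfare.

Our negative results on cycles concern worst-case equilibria of clustered electorates. They do not rule out good cyclic equilibria, and it would be useful to know which ones natural dynamics select. Our existence proof gives an exponential-time procedure, and we do not know a polynomial one. The efficiency of the ban for unrestricted tolerances and in higher dimensions is also open.

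## A Omitted Proofs

### Proof of Observation 1

The Lipschitz property follows from (1) by induction. Let $w_j\ge0$ be the probability that $j$ is the first casting voter of $\sigma$. Then
$$c_{\sigma\pi}(z)-c_\pi(z)=\sum_{j\in\sigma}w_j\big(|z-x_j|-c_\pi(z)\big).$$
As $c_\pi$ is $1$-Lipschitz, each summand is nondecreasing for $z\ge x_j$ and nonincreasing for $z\le x_j$. Apply this to $\sigma$ and to $\sigma'$, and subtract. ∎

### Proof of Theorem 2

Let each voter rank routes by their cost at her position, with ties broken by one fixed order common to all voters. In the situation of Definition 2, Observation 1 gives
$$c_{\sigma\gamma}(x_i)-c_{\sigma'\gamma}(x_i)\ \ge\ c_{\sigma\gamma}(x_b)-c_{\sigma'\gamma}(x_b).$$
Suppose that $b$ ranks $\sigma'\gamma$ higher. Then either the left side is positive, or both sides are zero and the tie is broken in the same way. So the rankings are single-crossing. The stable forest of Theorem 3 is an acyclic equilibrium by (2). ∎

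### Proof of Theorem 3

A *crossing* in a forest is a triple $(i,j,b)$ of its voters such that $d(i)=j$, voter $b$ lies strictly between $i$ and $j$, and $b$ is incomparable with $j$. Our first lemma does not involve preferences.

**Lemma 12.** *(a) In a forest without crossings, if $v$ is above $u$, then every voter of the forest strictly between them is comparable with $u$.*

*(b) A forest with a crossing has one for which, possibly after reflecting the line, $j<b<i$ and*
$$\varphi_i=\pi_j=\sigma\gamma,\qquad\varphi_b=\sigma'\gamma,$$
*with $\sigma$ to the left of $b$ and $\sigma'$ to the right of $i$. These two routes are distinct and avoid both $b$ and $i$.*

*Proof.* (a) A voter $b$ incomparable with $u$ is incomparable with all of $T_u$. If she lay between $u$ and $v$, some delegation on the way from $v$ to $u$ would pass over her and give a crossing.

(b) Choose a crossing that minimizes $|\pi_j|+|\pi_b|$, and assume $j<b<i$. Let $\gamma$ be the longest common suffix of $\pi_j$ and $\pi_b$, and write $\pi_j=\sigma\gamma$ and $\pi_b=b\sigma'\gamma$. Every voter of $\sigma$ is incomparable with every voter of $b\sigma'$. Minimality has three consequences:

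- No delegation within $\sigma$ passes over $b$, so $\sigma$ lies to the left of $b$.
- No delegation within $b\sigma'$ passes over $j$, so $\sigma'$ lies to the right of $j$.
- No voter of $\sigma'$ lies between $j$ and $i$.

Also $i\notin\pi_b$, because $j\notin\pi_b$. Hence $\sigma'$ lies to the right of $i$. Finally, $\pi_j$ avoids $b$ by incomparability and $i$ by acyclicity, and it contains $j\notin\varphi_b$. ∎

Now fix single-crossing rankings. By contraposition, Definition 2 is invariant under reflection. For a voter outside a forest $F$, her *favorite* in $F$ is the route of $F$ that she ranks highest. Let $u$ be a voter of $F$. A voter $v\in V$ *relies on* $u$ if she is above $u$ in $F$, or if she is outside $F$ and her favorite contains $u$.

**Lemma 13.** *Let $F$ be stable and let $v$ rely on $u$. Then every voter $s\in V\setminus\pi_u$ strictly between $u$ and $v$ relies on $u$.*

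*Proof.* Extend $F$ to a forest $\bar F$ on $V$ by giving each outside voter her favorite in $F$ as her fallback. In $\bar F$, each voter's fallback is her highest-ranked route *of $F$* among those that avoid her.

If $\bar F$ has a crossing, choose it as in Lemma 12(b). Then $\varphi_b\succ_b\varphi_i$. Single crossing gives $\varphi_b\succ_i\varphi_i$, a contradiction. So Lemma 12(a) applies to $\bar F$, and $s$ is comparable with $u$ there. Since $s\notin\pi_u$, she is above $u$. ∎

Let $\pi$ be a route, let $0\le t\le n$, and put $[0]=\emptyset$. A *$\pi$-ladder of height $t$* is a sequence of stable forests $F_0,\dots,F_t$ with the following properties:

- $F_s$ has voter set $\pi\cup[s]$ and has $\pi$ as a route.
- If $s\ge1$ and $s\in\pi$, then $F_s=F_{s-1}$.
- If $s\ge1$ and $s\notin\pi$, then the fallback of $s$ in $F_s$ is her favorite in $F_{s-1}$.

A route $\pi_u$ of a forest is *open* if every voter of the forest to the right of $u$ is comparable with $u$. A forest $F$ is *$(\pi,t)$-ready* if it is the last member of a $\gamma$-ladder of height $t$, both for $\gamma=\pi$ and for every open route $\gamma$ of $F$ that extends $\pi$.

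**Lemma 14.** *Let $1\le t\le n$, and let $F$ be $(\pi,t-1)$-ready.*

*(a) If $t\in\pi$, then $F$ is $(\pi,t)$-ready.*

*(b) If $t\notin\pi$ and her favorite $\beta$ in $F$ extends $\pi$, then some $(\pi,t)$-ready forest has $t\beta$ as a route.*

The empty forest is $(\emptyset,0)$-ready, and every route extends $\emptyset$. Applying (b) for $t=1,\dots,n$ therefore proves Theorem 3.

*Proof of Lemma 14.* For (a), repeat the last member of each ladder. We prove (b) by strong induction on $t$, for all $\pi$ simultaneously.

*Step 1: for every suffix $\gamma$ of $\beta$ that extends $\pi$, some $\gamma$-ladder of height $t-1$ ends in $F$.*

This holds by assumption for $\gamma=\pi$. Otherwise $\gamma=\pi_u$ with $u\notin\pi$, so $u<t$, and $t$ relies on $u$. Any voter $s>u$ of $F$ outside $\pi_u$ satisfies $s<t$, and is therefore above $u$ by Lemma 13. So $\gamma$ is open, and the ladder exists.

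Fix such a $\beta$-ladder $F_0,\dots,F_{t-1}=F$.

*Step 2: $\beta$ is the favorite of $t$ in every $F_s$.*

We use downward induction on $s$. Suppose that the claim holds for $F_s$ with $s\ge1$, and let $\gamma$ be the favorite of $t$ in $F_{s-1}$. Since $\beta$ is a route of both forests, it suffices to show that $\gamma$ is a route of $F_s$.

This is clear if $s\in\beta$ or if $\gamma$ is a suffix of $\beta$. Otherwise $\gamma$ starts with a voter $u\notin\beta$, so $u<s<t$. By Lemma 13, the favorite of $s$ in $F_{s-1}$ extends $\gamma$. That favorite is her fallback in $F_s$, so $\gamma$ is a route of $F_s$.

*Step 3: the first voter attracted by $t$.*

Obtain $H_s$ from $F_s$ by adding $t$ with fallback $\beta$. Call a voter of $F_s$ outside $\beta$ *tempted* if she prefers $t\beta$ to her fallback. By Step 2, $H_s$ is stable exactly when nobody in $F_s$ is tempted. In particular, $H_0$ is stable. Let $r$ be the least index for which $H_r$ is unstable, or let $r=t$ if there is none.

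The sequence $H_0,\dots,H_{r-1}$ is a $t\beta$-ladder. Indeed, a voter $s<r$ outside $\beta$ is not tempted in $F_s$, so her favorite in $F_{s-1}$ remains her favorite in $H_{s-1}$. No other route of $H_{r-1}$ extends $t\beta$. Hence $H_{r-1}$ is $(t\beta,r-1)$-ready.

Suppose $r<t$. Then $r\notin\beta$, since $H_r\ne H_{r-1}$. We claim that $r$ herself is tempted in $F_r$.

Assume otherwise. The other voters on her route $\pi_r$ have the same fallbacks as in $F_{r-1}$, so they are not tempted either. Thus the subforest $H$ of $H_r$ formed by $\pi_r$ and $t\beta$ is stable. Let $a$ be a tempted voter of $F_r$. She is outside $H$, and $a<r<t$. Every route of $H$ other than $t\beta$ is a route of $F_r$ avoiding $a$, so she does not prefer it to her fallback in $F_r$. Her favorite in $H$ is therefore $t\beta$. By Lemma 13, $r$ is above $t$ in $H$. This contradicts $t\notin\pi_r$.

Consequently, if $r<t$, the favorite of $r$ in $H_{r-1}$ is $t\beta$.

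*Step 4: some forest $F'$ is $(t\beta,t)$-ready.*

By (a), it suffices to find one that is $(t\beta,t-1)$-ready. If $r=t$, Step 3 provides it. Otherwise, apply the induction hypothesis to $H_{r-1}$. This gives a $(t\beta,r)$-ready forest in which $r$ is above $t$.

Now let $r<s<t$, and suppose that we have a $(t\beta,s-1)$-ready forest in which some voter $v<s$ is above $t$. If $s\in\beta$, the same forest is $(t\beta,s)$-ready by (a). If $s\notin\beta$, then her favorite extends $t\beta$ by Lemma 13. The induction hypothesis then gives a $(t\beta,s)$-ready forest in which $s$ is above $t$. Continuing up to $s=t-1$ yields $F'$.

*Step 5: $F'$ is $(\pi,t)$-ready.*

Its voter set is $t\beta\cup[t]=\pi\cup[t]$. Let $\gamma$ be $\pi$ or an open route of $F'$ extending $\pi$. If $\gamma\ne\pi$, its first voter $u$ satisfies $u\le t$, so openness makes $u$ comparable with $t$. In all cases, $\gamma$ either extends $t\beta$ or is a suffix of $\beta$.

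In the first case, Step 4 provides the required ladder. In the second, append $F'$ to the ladder from Step 1. This is valid because the fallback of $t$ in $F'$ is her favorite in $F$. ∎

### Proof of Observation 4

We realize the three-player "bad gadget" pattern of Griffin et al. [2002]. Place voters $L$ and $R$ at $0$ and $1$, each with probability $1/2$ and tolerance $0$. Add three *players* with a small probability $\varepsilon>0$, positions $1/2+\varepsilon\xi$, and tolerances $1/2+\varepsilon\theta$.

In an acyclic equilibrium, $L$ and $R$ name nobody. So a route ends in $L$, in $R$, or in neither. Conditional on abstaining, a player whose fallback contains $h$ other players receives $\frac\varepsilon2(h+e)+O(\varepsilon^2)$. Here $e$ equals $\theta-\xi$, $\theta+\xi$, or $0$, respectively. We use the following values.

| Player | $\xi$ | $\theta$ | $e$ for $L$ | $e$ for $R$ | $e$ for neither |
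|---|---|---|---|---|---|
| $P_1$ | $-5/4$ | $-7/4$ | $-1/2$ | $-3$ | $0$ |
| $P_2$ | $-1/4$ | $11/4$ | $3$ | $5/2$ | $0$ |
| $P_3$ | $3/2$ | $-1$ | $-5/2$ | $1/2$ | $0$ |

Each player's second ending is $1/2$ worse than her first, and her third is $3$ worse. The second ending of $P_k$ is the first ending of $P_{k+1}$, with indices modulo $3$.

Call a player *direct* if $h=0$. In equilibrium, a direct player has her first ending. Nobody has her third, since $h\le2$. If $P_k$ is not direct, the last player on her route is direct and has the same ending, so that player must be $P_{k+1}$. Conversely, if $P_{k+1}$ is direct, then $P_k$ prefers naming her to being direct. So $P_k$ is direct exactly when $P_{k+1}$ is not, which is impossible for three players. ∎

### Proof of Theorem 5

Suppose $d(i)=j\ne i$. Stability gives $f_i\le c_{\varphi_j}(x_i)$, so (1) gives $f_i\ge p_j|x_i-x_j|+(1-p_j)f_i$. Since $p_j>0$,
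$$f_i\ge|x_i-x_j|.\tag{3}$$

Assume that there is a crossing, and choose it as in Lemma 12(b). By stability, $c_{\varphi_i}-c_{\varphi_b}$ is nonnegative at $x_b$. By Observation 1, it is also nonnegative at $x_i$, so $c_{\varphi_b}(x_i)\le f_i$. By (3), $x_i-x_b<f_i$. As $p_b>0$, equation (1) yields $c_{\pi_b}(x_i)<f_i$. Since $\pi_b$ avoids $i$, this contradicts stability. Part 1 now follows from Lemma 12(a).

For part 2, every voter of $T_{u'}$ is incomparable with $u$. By part 1, none lies in the interval spanned by $T_u$. The same holds with $u$ and $u'$ exchanged, so the two intervals are disjoint.

For part 3, suppose that $b$ and $i$ both name $j$, with $b$ strictly between $j$ and $i$. Then $c_{\varphi_b}(x_i)=f_i$, and $|x_i-x_b|<f_i$ by (3). Again $c_{\pi_b}(x_i)<f_i$, a contradiction. ∎

### Proof of Theorem 6

Put $q=1-p$, $m=\lfloor\sqrt{n/(12\tau)}\rfloor$, and $k=\lfloor n/m\rfloor=\Theta(\sqrt n)$. For large $n$, we have $k\ge2$ and $k\ge n/(2m)\ge6\tau m$. Divide the voters into $m$ groups of size $k$ or $k+1$, and make each group a cycle. For now, put all members of group $h\in\{0,\dots,m-1\}$ at $h/(3m)$. Different groups are then at distance at least $1/(3m)\ge2\tau/k$.

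Conditional on abstaining, a voter receives at least $\tau(1-q^{k-1})$. Any other choice within her group shortens her route and strictly lowers her utility. Naming a member of another group gives her at most $\tau(1-2/k)(1-q^{k+1})$. The function $s\mapsto1-q^s$ is concave and vanishes at $0$, so
$$1-q^{k-1}\ \ge\ \frac{k-1}{k+1}\,(1-q^{k+1})\ >\ \Big(1-\frac2k\Big)(1-q^{k+1}).$$
Thus the profile is a strict NE. It remains one after a sufficiently small perturbation that makes all positions distinct. Each ballot is cast with probability at most $1-q^{k+1}\le(k+1)p$. ∎

### Proof of Theorem 7

For a route $\pi$, let $g_\pi(z)$ be the minimum of $c_\gamma(z)$ over all suffixes $\gamma$ of $\pi$. This function is $1$-Lipschitz, and extending $\pi$ can only decrease it. Stability gives $g_{\varphi_i}(x_i)=f_i$.

**Lemma 15.** *If $d(i)=j\ne i$ and $z$ lies in the closed interval between $x_i$ and $x_j$, then $c_{\pi_j}(z)=g_{\pi_j}(z)$.*

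*Proof.* We use induction on $|\pi_j|$. By symmetry, assume $x_j\le z\le x_i$. Write $\pi_j=\sigma\pi$, where $\sigma$ is the longest prefix with all positions at most $z$. It contains $j$.

Let $\gamma$ be a suffix of $\pi_j$ that extends $\pi$. By Observation 1, $c_{\pi_j}-c_\gamma$ is nondecreasing on $[z,x_i]$. It is nonpositive at $x_i$ by stability, and hence at $z$. This finishes the proof if $\pi$ is empty. Otherwise, $z$ lies between the last voter of $\sigma$ and the first voter of $\pi$. By induction $c_\pi(z)=g_\pi(z)$, which covers the remaining suffixes. ∎

Write $I=[a,b]$, let $S$ be the set of voters in the theorem, and put $p(U)=\sum_{i\in U}p_i$.

*Step 1: if $U\subseteq S$ lies on one route, then $p(U)\le6$.*

Fix $i\in S$. Write $\varphi_i=\sigma\pi$, where $\sigma$ is the longest prefix inside $I$. Some endpoint $e\in\{a,b\}$ satisfies $c_\pi(e)=g_\pi(e)$. This is trivial if $\pi$ is empty. Otherwise it follows from Lemma 15, since the delegation from the last voter of $i\sigma$ leaves $I$.

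Every suffix of $\varphi_i$ costs at least $f_i-R/4\ge3R/4$ at $e$, whereas the voters of $i\sigma$ are within $R/4$ of $e$. So prepending them to $\pi$ one at a time lowers the cost at $e$ in every step. It follows that $c_{\varphi_i}(e)=g_{\varphi_i}(e)$ and
$$c_{\pi_i}(e)\le g_{\varphi_i}(e)-p_iR/2.$$
Define $\Phi(\gamma)=g_\gamma(a)+g_\gamma(b)$, which never increases when a route is extended. For every $i\in S$, we now have
$$\Phi(\pi_i)\le\Phi(\varphi_i)-p_iR/2\qquad\text{and}\qquad|\Phi(\varphi_i)-2f_i|\le R/4.$$
List $U$ as $i_1,\dots,i_k$, each voter above the previous one. Then
$$\frac R2\sum_{h<k}p_{i_h}\ \le\ \Phi(\varphi_{i_1})-\Phi(\varphi_{i_k})\ \le\ \Big(4R+\frac R4\Big)-\Big(2R-\frac R4\Big)=\frac{5R}2.$$
Hence $p(U)\le5+1$.

*Step 2: subtrees that leave $I$.*

Let $S_L$ consist of those $i\in S$ for which $T_i$ contains a voter to the left of $I$. If $i<j$ both belong to $S_L$, then $i$ lies between $j$ and a voter above $j$. By Theorem 5, $i$ and $j$ are comparable. So $S_L$ lies on one route, and $p(S_L)\le6$. The analogous set $S_R$ also satisfies $p(S_R)\le6$.

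*Step 3: subtrees inside $I$.*

Let $S_0=S\setminus(S_L\cup S_R)$. Let $v_1<\dots<v_k$ be the voters of $S_0$ whose fallbacks avoid $S_0$. They are pairwise incomparable, and the sets $B_h=S_0\cap T_{v_h}$ partition $S_0$.

Each $B_h$ lies on one route. Otherwise, take incomparable $i,j\in B_h$, and let $\gamma$ be the longest common suffix of their routes. It contains $v_h$. So the voters $i'$ and $j'$ immediately preceding $\gamma$ on these routes both lie in $I$. Stability gives $c_\gamma(x_{i'})\le c_{j'\gamma}(x_{i'})$, which by (1) implies $c_\gamma(x_{i'})\le|x_{i'}-x_{j'}|\le R/4$. Then $f_i\le c_\gamma(x_i)\le R/2$, a contradiction.

If $k\le1$, Step 1 gives $p(S_0)\le6$. If $k\ge2$, take $h\ne h'$, and let $w$ be the voter of $B_{h'}$ who is above all the others. The route $\pi_w$ avoids $v_h$, so each of its suffixes costs at least $f_{v_h}\ge R$ at $x_{v_h}$. It arises from $\varphi_{v_{h'}}$ by prepending voters in $I$, including all of $B_{h'}$. Each such voter $j$ lowers the cost at $x_{v_h}$ by at least $3Rp_j/4$. Therefore
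$$f_{v_h}\ \le\ c_{\pi_w}(x_{v_h})\ \le\ f_{v_{h'}}+|x_{v_h}-x_{v_{h'}}|-\frac{3R}4\,p(B_{h'}).$$
Sum this over $(h,h')=(1,2),\dots,(k-1,k),(k,1)$. The fallback costs cancel, and the distances add up to at most $R/2$. Hence $p(S_0)\le2/3$.

In all cases, $p(S)\le18$. ∎

### Proof of Theorem 8

By (2), $\sum_i\tau_i-SW(\boldsymbol d)\le\sum_if_i$. Stability gives $f_i\le\tau_i\le\bar\tau$, so we may assume $\bar\tau>0$.

For $R>0$, cover $[0,1]$ by at most $4/R+1$ intervals of length $R/4$. By Theorem 7, at most $18(4/R+1)/p$ voters have $f_i\in[R,2R]$. Together they contribute at most $(144+36R)/p$ to $\sum_if_i$.

Apply this with $R=\bar\tau2^{-k}$ for $k=1,\dots,K$, where $K=\lceil\log_2(2+np\bar\tau)\rceil$. The remaining voters contribute at most $n\bar\tau2^{-K}\le1/p$. Thus
$$\sum_if_i\le\frac{144K+36\bar\tau+1}{p}.$$
The claim follows from $K\le2\log_2(2+np\bar\tau)$. ∎

### Proof of Theorem 9

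*Part 1.* Sufficiency follows from Theorem 8. If $np$ is bounded along a subsequence, then along it the probability $(1-p)^n$ that nobody votes is bounded away from $0$. Every profile has welfare at most $n\tau(1-(1-p)^n)$, and acyclic equilibria exist by Theorem 2.

*Part 3.* If $np\to\infty$, the optimum is $(1-o(1))n\tau$ by part 1 and Theorem 2. The NE of Theorem 6 has welfare $O(p\sqrt n)\,n\tau$.

*Part 2.* Suppose that $np^2$ is bounded along a subsequence. In the NE of Theorem 6, each ballot is then lost with probability at least $(1-p)^{O(\sqrt n)}$, which is bounded away from $0$. This proves necessity.

For sufficiency, take any NE and fix $R\in(0,\tau]$. Let $S$ be the set of voters with $f_i\ge R$ in some interval of length $pR/2$. We show that $|S|\le4\tau/(pR)$.

For distinct $a,b\in S$, let $e(a,b)$ be the probability that the ultimate delegate of $b$ is $a$ or comes after $a$ on $\pi_b$. It is $0$ if $a\notin\pi_b$. If $a$ names $b$, her fallback becomes $\pi_b$, cut off just before $a$ if $a$ occurs in it. This route costs at most $(1-p)f_b+\tau e(a,b)$ at $x_b$, and at most $pR/2$ more at $x_a$. The equilibrium condition and $f_b\ge R$ give
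$$f_a\le f_b-pR/2+\tau e(a,b).\tag{4}$$
Adding (4) for $(a,b)$ and $(b,a)$ shows that $e(a,b)+e(b,a)>0$. So at most one cycle $C$ meets $S$.

List $S$ as $s_1,\dots,s_k$. Put the voters outside $C$ first, each before the other voters on her path. Then put the voters of $C$ in cyclic order. We have $e(s_h,s_{h+1})=0$ unless both voters are on $C$. If they are, it is the probability that $C$ contains a casting voter and that all its casting voters lie on the arc from $s_h$ up to, but excluding, $s_{h+1}$. These events are disjoint, so $\sum_he(s_h,s_{h+1})\le1$.

Sum (4) over consecutive pairs and use $R\le f_i\le\tau$. This gives $(k-1)pR/2\le2\tau-R$, and hence $k\le4\tau/(pR)$.

We can cover $[0,1]$ by at most $2/(pR)+1$ such intervals. So $O(p^{-2})$ voters have $f_i\ge R$, where the constant depends only on $R$ and $\tau$. By (2), $n\tau-SW\le nR+O(p^{-2})$. If $np^2\to\infty$, the last term is $o(n)$. As $R>0$ was arbitrary, the claim follows. ∎

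### Proof of Theorem 10

*Part 1.* Define a voter's *shortfall* as $\tau$ minus her realized payoff. It is nonnegative, and the expected total shortfall is $o(n)$ by Theorem 8. If the ballot of a voter in $[0,1/2-\varepsilon]$ is lost or cast for $B$, her shortfall is at least $\min\{\tau,\varepsilon\}$. By Markov's inequality, with probability $1-o(1)$ this happens to fewer than $\varepsilon n$ of these voters. Then $A$ receives more than $n/2$ ballots.

*Part 2.* Put $\lceil\varepsilon n\rceil$ voters at position $1$ in a single cycle. Arrange the others in $[0,1/3]$ as in Theorem 6. The two camps are at distance at least $2/3>\tau$, so naming someone in the other camp gives negative utility conditional on abstaining. Every change within a camp is strictly harmful, as in the proof of Theorem 6. The profile is thus a strict NE, and it remains one after separating coinciding positions slightly.

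Alternative $B$ receives $\lceil\varepsilon n\rceil$ ballots with probability $1-(1-p)^{\lceil\varepsilon n\rceil}\to1$. The expected number of ballots for $A$ is $O(np\sqrt n)=o(n)$. By Markov's inequality, $B$ wins with probability $1-o(1)$.

Without delegation, the margin of $A$ has mean $(1-2\varepsilon-o(1))np$ and variance at most $np$. By Chebyshev's inequality, $A$ wins with probability $1-o(1)$. For acyclic equilibria, apply part 1 with a sufficiently small constant in place of $\varepsilon$. ∎

### Proof of Observation 11

Let $x_i=(i-1)/n$, so that neighbors are $p\tau$ apart, and put $q=1-p$. Set $d(1)=1$ and $d(i)=i-1$ for $i>1$. The utility of $i$ conditional on abstaining is $y_i=\tau-f_i$. It satisfies $y_1=0$ and
$$y_{i+1}=p\tau+qy_i-p\tau(1-q^i).$$
Hence $y_i=(i-1)p\tau q^{i-1}\ge0$, and nobody gains by naming no delegate.

Voter $i$ may otherwise only name some $j<i$, which gives her the conditional utility $U_j=\tau-c_{\pi_j}(x_i)$. If $U_j>0$ and $j+1<i$, then $U_j\le\tau-(x_i-x_j)<\tau-(x_i-x_{j+1})$, so $U_{j+1}>U_j$ by (1). Thus naming $i-1$ is optimal, and the profile is an acyclic equilibrium. Its welfare is
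$$\sum_i(p\tau+qy_i)\le np\tau+\tau/p=2.$$

For comparison, form cycles of $\lfloor\sqrt n/2\rfloor$ consecutive voters, and let any remaining voters name nobody. Each cycle has width at most $\tau/2$ and contains a casting voter with probability $\Omega(1)$. The resulting welfare is $\Omega(n\tau)=\Omega(\sqrt n)$. ∎
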